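# The Bayes Point of a Neural Network Needs Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Bayes point* of an ensemble classifies by the sign of the average output. For a Gaussian process posterior, and hence for an infinitely wide neural network, it errs at most $e$ times as often as a random ensemble member. This paper determines, up to a polynomial, how much width such a guarantee requires. Let $P_Y$ be the prior probability that a relu network fits all $n$ training labels. A width of order $(\log(2n)/P_Y)^9$ is enough, with $3$ in place of $e$. A width of $P_Y^{-1/64}$ is not: on linearly separable data, a posterior draw can be almost always right while the posterior mean is almost always wrong. So the required width is exponential in the PAC-Bayes complexity $\log(1/P_Y)$. The paper also constructs a single distribution, labelled by a halfspace in $\mathbb R^4$, on which the posterior mean is inconsistent at every depth $L\ge2$ and every finite width $m\ge3$.

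## 1 Introduction

Much of what is known about Bayesian neural networks (NNs) was first proved at infinite width, where the prior is a Gaussian process (GP). Such results are usually read as approximate statements about wide networks. This paper studies a guarantee for which that reading can fail completely.

### 1.1 The Bayes Point

Condition a prior over real-valued functions on fitting the signs of $n$ training labels, and write $P_Y$ for the prior probability of that event. The **Gibbs classifier** predicts with one posterior draw, and the **Bayes classifier** takes a majority vote. The **Bayes point machine (BPM) classifier** takes the sign of the posterior mean.

Bernstein, Farhang and Yue (2021, Lemma 3 and Theorem 1) show that under a GP prior the BPM classifier is a kernel interpolator, and that with probability $1-\delta$:

$$\varepsilon_{\rm BPM}\;\le\; e\cdot\varepsilon_{\rm Gibbs}\;\le\; e\cdot\frac{\log(1/P_Y)+\log(2n/\delta)}{n-1}.\tag{1}$$

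They propose the Bayes point as a route to understanding NNs more broadly, and report encouraging experiments at finite width. *How far towards finite width can (1) be carried?*

### 1.2 Infinite vs. Finite

The second inequality in (1) holds for any prior. The first relies on log-concavity, which a finite network lacks. Still, there are two reasons to expect little damage. Wide posteriors converge to GP posteriors, which suggests that a large width is enough. And with enough data *every* network that fits the sample generalises, which suggests that a large sample is enough.

Both expectations turn out to be wrong. No constant can replace $e$, and the BPM error can be near one while the right-hand side of (1) is near zero.

### 1.3 Typical vs. Rare

The examples force a typical posterior draw to be linear near a test input, with an output that is correct but tiny. Occasionally one neuron *folds* the function downward in a gap between training inputs. Such a network is still accurate, but inside the gap its output is wrong and comparatively huge. Every gap has its own rare folds, and the mean collects them all. Most of the work lies in proving that no other rare networks cancel this effect.

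### 1.4 Contributions

The main results are two lower bounds:

- **§5** At every depth and every large width $m$, there is a linearly separable problem with $P_Y\ge m^{-64}$, Gibbs error near zero and BPM error near one. The sample size can be anything from a constant up to $m$.
- **§6** One fixed distribution defeats all depths and all widths $m\ge3$. As $n\to\infty$, the Gibbs error is $O(\log n/n)$ while the BPM error stays near one.

A complementary upper bound shows that the first of these has the right form:

- **§3** Once the width exceeds a polynomial in $1/P_Y$ and $\log n$, inequality (1) returns with the constant $3$, in any input dimension.

## 2 Related Work

**Bayes points.** Herbrich et al. (2001) approximate the majority vote by the centre-of-mass of version space. Guarantees for this approximation rest on the inequality of Grünbaum (1960) and its log-concave extension (Caplin and Nalebuff, 1991). Gilad-Bachrach et al. (2004) used it for linear classifiers. Bernstein et al. (2021), the closest work, combined it with PAC-Bayes theory. These results all concern models that are linear in their random parameters.

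**Wide networks.** The GP limit is due to Neal (1996), Lee et al. (2018) and Matthews et al. (2018). Hron et al. (2020) prove convergence of the posterior on a fixed dataset. Basteri and Trevisan (2024) and Trevisan (2023) give rates on fixed inputs. Finite width is known to bring heavier tails (Vladimirova et al., 2019) and perturbative corrections (Yaida, 2020). Theorem 1 below is a short deduction from known tools, chiefly an inequality of Chernozhukov et al. (2022). Theorems 2 and 3 show that finite width effects can reverse nearly every prediction.

**Failures of Bayesian inference.** Classical inconsistency results use specially chosen priors (Diaconis and Freedman, 1986; Grünwald and Langford, 2007). For NNs, known failures include wide variational approximations (Coker et al., 2022) and a lack of minimaxity (Coulson and Wells, 2026). Here the prior is the standard one, inference is exact, and posterior draws generalise well. The failure lies only in averaging them.

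**Ensembles.** Theisen et al. (2023) study when voting helps. Mattei and Garreau (2025) show that, under regularity conditions, adding members eventually hurts at inputs where the infinite ensemble is wrong. This paper shows that such inputs can make up almost the whole distribution, even when every member is accurate.

## 3 When Width Is Enough

> *How wide is infinitely wide?*

Consider a multi-layer perceptron of depth $L\ge2$, with $m$ neurons per hidden layer:

$$f(x)=a^T\varphi_{L-1}(x),\qquad \varphi_\ell(x)=\mathrm{relu}(W_\ell\,\varphi_{\ell-1}(x)),\qquad\varphi_0(x)=x.$$

The **prior** $P$ draws all weights independently, from $\mathcal N(0,2/m)$ in each $W_\ell$ and from $\mathcal N(0,1)$ in $a$. Then $\mathbb E f(x)^2=\|x\|^2$. Changing a layer's variance only rescales $f$, so no result depends on this choice.

The **version space** is the event $V=\{y_if(x_i)>0\text{ for all }i\le n\}$. The **evidence** is $P_Y=P[V]$, the **posterior** is $Q=P[\,\cdot\mid V]$, and the **posterior mean** is $\bar f(x)=\mathbb E_Qf(x)$. For a test pair $(x,y)\sim\mathcal D$ and an independent $f\sim Q$, define:

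$$\varepsilon_{\rm Gibbs}=\mathbb P[yf(x)\le0],\qquad\varepsilon_{\rm BPM}=\mathbb P[y\bar f(x)\le0].$$

The majority vote always obeys $\varepsilon_{\rm Bayes}\le2\varepsilon_{\rm Gibbs}$. The letters $C$ and $c$ denote positive constants that may change between lines.

Besides Bernstein's inequality and the usual norm bound for Gaussian matrices (Vershynin, 2018), the proofs use three known results.

**Lemma 1** (Grünbaum's inequality; Caplin and Nalebuff, 1991). *A real random variable $Z$ with a log-concave density satisfies $\mathbb P[Z\le\mathbb EZ]\ge1/e$.*

**Lemma 2** (PAC-Bayes; Langford and Seeger, 2001). *For any prior, with probability at least $1-\delta$ over $n\ge2$ iid examples:*

$$\varepsilon_{\rm Gibbs}\le\frac{\log(1/P_Y)+\log(2n/\delta)}{n-1}.$$

**Lemma 3** (Gaussian comparison; Chernozhukov et al., 2022). *Let $Z,Z'$ be centred Gaussian vectors in $\mathbb R^p$, $p\ge2$, whose covariances differ entrywise by at most $\Delta$. If $Z'$ has unit variances then, for an absolute constant $C$ and with inequalities read coordinatewise:*

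$$\sup_{t\in\mathbb R^p}\big|\mathbb P[Z\le t]-\mathbb P[Z'\le t]\big|\le C\sqrt\Delta\,\log p.$$

These yield a version of Grünbaum's inequality for very wide networks.

> **Theorem 1** (Exponential width suffices). *There is a constant $C=C(L)$ such that, in any input dimension and for any training set with $P_Y>0$, every test pair with $y\bar f(x)\le0$ satisfies:*
> $$Q[yf(x)\le0]\;\ge\;\frac1e-\frac{C\log^2(2nm)}{m^{1/4}P_Y^2}.$$
> *In particular, if $m\ge C(\log(2n)/P_Y)^9$ then $\varepsilon_{\rm BPM}\le3\,\varepsilon_{\rm Gibbs}$.*

*Proof.* The case $x=0$ is trivial, so by homogeneity take all $n+1$ inputs to have unit norm. Put $\beta=m^{-1/4}\log^{5/4}(2nm)$. One may assume $\log(2nm)\le cm$ and $\beta\le cP_Y$, since otherwise the claimed bound is negative.

Given previous-layer features $u,u'$, the inner product of the next features is an average of $m$ iid variables with sub-exponential norm at most $C\|u\|\|u'\|$. Its mean is (Cho and Saul, 2009):

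$$\|u\|\|u'\|\,\chi\!\left(\frac{u\cdot u'}{\|u\|\|u'\|}\right),\qquad\chi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.$$

Here $\chi$ is 1-Lipschitz and $\chi(1)=1$. Let $g$ be the limiting GP, whose covariance is the $(L-1)$-fold iterate of $\chi$ applied to $x\cdot x'$.

Apply Bernstein's inequality layer by layer, as in Daniely et al. (2016). With probability at least $1-1/m$, the Gram matrix of the final features on the $n+1$ inputs is entrywise within $C\sqrt{\log(2nm)/m}$ of the covariance of $g$. Given the hidden weights, $f$ is Gaussian with this Gram matrix as its covariance.

Let $F(t)=P[V,\ yf(x)\le t]$ and $M=\mathbb E[yf(x)\mathbb 1_V]$. Define $F_g$ and $M_g$ likewise for $g$. Lemma 3 gives $|F(t)-F_g(t)|\le C\beta$ for all $t\le\infty$. Also:

$$M=\int_0^\infty\big(F(\infty)-F(t)-F(-t)\big)\,dt.$$

The range $t>2\sqrt{\log 2m}$ contributes at most $Cm^{-1/2}$ in absolute value. This follows from Gaussian tails when the Gram matrix is close to its limit, and from Cauchy–Schwarz otherwise. The same bound holds for $g$. Hence $|M-M_g|\le\beta':=C\beta\sqrt{\log 2m}$.

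By hypothesis $M\le0$, and $F_g(\infty)\ge P_Y/2$. So the GP posterior mean $\mu$ of $yg(x)$ is at most $2\beta'/P_Y$. That posterior is log-concave, being a linear image of a Gaussian restricted to a convex cone. Since $F_g$ is nondecreasing and 1-Lipschitz, Lemma 1 gives:

$$F(0)\ge F_g(\mu)-2\beta'/P_Y-C\beta\ge P_Y/e-C\beta'/P_Y.$$

Dividing by $P_Y$ proves the first claim. Its error term is at most $C\log^2(2n)/(m^{2/9}P_Y^2)$, which the width condition makes smaller than $1/e-1/3$. Averaging over $(x,y)$ proves the second claim. ∎

## 4 Pins, Guards and Folds

Both lower bounds use inputs $x=(1,u,z)\in\mathbb R^4$, with **site** $u\in\mathbb R^2$. Positive examples have $z=0$, and negative examples lie at some **depth** $-z>0$. The data have three parts:

1. The **bulk** is positive, carries most of the probability, and lies on a convex curve.
2. A **pin** is a positive example with a negative example just beneath it. Pins hold the network close to zero.
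3. A **guard** is a lone negative example. Guards surround the bulk, so they obstruct upward folds while allowing downward ones.

Split the posterior mean into two terms, with expectations taken under the prior:

$$P_Y\bar f(x)=\underbrace{\mathbb E[f(x)_+\mathbb 1_V]}_{\mathrm{up}(x)}-\underbrace{\mathbb E[f(x)_-\mathbb 1_V]}_{\mathrm{down}(x)}.$$

The aim is to show that $\mathrm{down}(x)>\mathrm{up}(x)$ on most of the bulk. Lower bounds on $\mathrm{down}(x)$ use the following set, which has volume $\pi\tau^3/(100r^2)$:

$$B(\tau,r)=\Big\{b\in\mathbb R^4:\ b_1\in[\tfrac\tau4,\tfrac\tau2],\ \|(b_2,b_3)\|\le\tfrac{\tau}{5r},\ b_4\in[1,2]\Big\}.$$

**Lemma 4** (Folding). *Suppose all sites have norm at most $r$, and all negative training inputs have depth at least $\tau$. Let $b\in B(\tau,r)$ and $\alpha\le0$, and let $v\cdot x_i\le0$ at every positive training input. Then the function*

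$$x\mapsto b\cdot x+\alpha\,\mathrm{relu}(v\cdot x)$$

*fits the training set. On the bulk it is at most $\tau+\alpha\,\mathrm{relu}(v\cdot x)$.*

*Proof.* For $\|u\|\le r$ one has $0<b\cdot(1,u,0)<\tau$. Since $b_4\ge1$, the linear term is negative at depth $\tau$ or more. The second term is never positive, and it vanishes at positive training inputs. ∎

## 5 A Counterexample at Every Large Width

Fix $L\ge2$ and $\eta\in(0,1)$. In this section constants depend only on $L$ and $\eta$, and $m$ is sufficiently large. Set:

$$h=m^{-9},\qquad\tau=h^3.$$

The distribution $\mathcal D_m$ gives mass $1-\eta/2$ to the bulk $(1,hu,0)$, with $u$ uniform on the unit circle. It splits the remaining mass equally among these atoms:

- **Pins:** $(1,hp,0)$ and $(1,hp,-\tau)$, for $4097$ equally spaced $p$ on the circle of radius $1/2$.
- **Guards:** $(1,hq,-\tau)$, for three equally spaced $q$ on the circle of radius $2$.

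The vector $(\tau/2,0,0,1)$ strictly separates the classes. All inputs lie in the convex set $\Omega=\{(1,hu,z):\|u\|\le2,\ -\tau\le z\le0\}$, which is within $3h$ of $e_1$. In Lemmas 5–7, the training set is fixed and contains every atom.

### 5.1 Folds Are Rare

A random network has few kinks in a small region (Hanin and Rolnick, 2019). This subsection proves a version of that fact which accounts for the version space.

Let $D_\ell$ be the diagonal matrix marking the neurons of layer $\ell$ that are active at $e_1$. Put $J_0=I_4$ and $J_\ell=D_\ell W_\ell J_{\ell-1}$. Let $G$ be the event that in every hidden layer:

1. $\|W_\ell\|\le4$;
2. $\|J_\ell^TJ_\ell-J_{\ell-1}^TJ_{\ell-1}\|\le1/(2L)$;
3. each row of $W_\ell J_{\ell-1}$ has norm at most $m^{-1/4}$.

Given the earlier layers, the rows $\xi_j$ of $W_\ell J_{\ell-1}$ are iid $\mathcal N(0,\frac2mJ_{\ell-1}^TJ_{\ell-1})$. By symmetry, the matrix $J_\ell^TJ_\ell=\sum_j\mathbb 1[\xi_j\cdot e_1>0]\,\xi_j\xi_j^T$ has conditional mean $J_{\ell-1}^TJ_{\ell-1}$. Standard concentration, applied layer by layer, therefore gives $P[G^c]\le e^{-c\sqrt m}$. On $G$, each $J_\ell^TJ_\ell$ has its eigenvalues in $[1/2,3/2]$.

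Call a hidden neuron **marginal** if its pre-activation at $e_1$ has magnitude at most $3\cdot4^Lh$. Let $K$ count the marginal neurons. On $G$, every other hidden neuron keeps one state throughout $\Omega$.

While the conditions of $G$ hold in earlier layers, the next layer's pre-activations at $e_1$ are independent Gaussians of variance at least $1/m$. Each is then marginal with probability at most $C\sqrt m\,h$. A union bound over sets of $k$ neurons gives:

$$P[G,\ K\ge k]\le(Cm^{3/2}h)^k=(Cm^{-15/2})^k.\tag{2}$$

On $G\cap\{K\le11\}$, resetting the marginal neurons produces at most $2^{11}$ activation patterns $\sigma$. Each has a Jacobian $J^\sigma$ for the final features, and a gradient $b^\sigma=(J^\sigma)^Ta$. At each $x\in\Omega$, the output $f(x)$ equals some $b^\sigma\cdot x$.

Call a vector $b$ **flat** if $|b\cdot(1,hu,0)|\le C_0\tau|b_4|$ for all $\|u\|\le2$, where $C_0$ is a suitable absolute constant.

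**Lemma 5** (Pinning). *On $V\cap G\cap\{K\le11\}$, some $b^\sigma$ is flat. Moreover, for $k=0,1,2$:*

$$P[V,\ G,\ k\le K\le11]\le Ch^7m^{-15k/2}.$$

*Proof.* A network in $V$ has a zero on each of the $4097=2\cdot2^{11}+1$ segments joining the ends of a pin. So one linear function $b^\sigma\cdot x$ has zeros on three of them. At those three non-collinear sites, $|b^\sigma\cdot(1,hp,0)|\le\tau|b^\sigma_4|$. Affine interpolation shows that $b^\sigma$ is flat, with $C_0$ determined by the finitely many triples of points $p$.

Next, telescope the Jacobian:

$$J^\sigma-J_{L-1}=\sum_{\ell=1}^{L-1}D^\sigma_{L-1}W_{L-1}\cdots D^\sigma_{\ell+1}W_{\ell+1}\,(D^\sigma_\ell-D_\ell)\,W_\ell J_{\ell-1}.$$

This has norm at most $11\cdot4^Lm^{-1/4}$, so the singular values of $J^\sigma$ lie in $[1/2,2]$. Given the hidden weights, $b^\sigma$ thus has density at most $Ce^{-\|b\|^2/8}$.

Flatness requires $|b_1|\le C_0\tau|b_4|$ and $\|(b_2,b_3)\|\le C_0\tau|b_4|/h$. It therefore has conditional probability at most $C\tau^3/h^2=Ch^7$. Sum over $\sigma$ and apply (2). ∎

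Define the **exceptional event** $E$ to occur if $G$ fails, or $K\ge12$, or some $\|b^\sigma\|>\log m$. Then for $x\in\Omega$:

$$P[E]\le Cm^{-90},\qquad\mathbb E\big[|f(x)|\,\mathbb 1_E\big]\le Cm^{-90}.\tag{3}$$

For the part $G\cap\{K\ge12\}$, use (2) and the fact that on $G$ the mean of $|f(x)|$ given the hidden weights is at most $C$. The rest of $E$ has probability smaller than any power of $1/m$, so Cauchy–Schwarz applies.

### 5.2 Downward Folds Win

**Lemma 6** (Small upside). *Every bulk input satisfies $\mathrm{up}(x)\le Cm^{-87}\log m$.*

*Proof.* Work on $V\setminus E$. There $f$ is $(\log m)$-Lipschitz on $\Omega$ and has a zero in $\Omega$, so $f(x)\le5h\log m$.

If $K\le1$, a better bound holds. On $\Omega$ the network has the form $b\cdot x+\alpha\,\mathrm{relu}(v\cdot x)$, and there are two cases:

- If $\alpha\ge0$, then $f$ is convex on $\Omega$. The point $x-\tau e_4$ is in the convex hull of the guards, so $f$ is negative there. Hence $f(x)\le\tau\log m$.
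- If $\alpha<0$, then $f$ is the minimum of the two linear functions $b^\sigma\cdot x$. One of them is flat, so $f(x)\le C_0\tau\log m$.

Lemma 5 with $k=0$ and $k=2$, together with (3), now gives:

$$\mathrm{up}(x)\le C\big(h^7\tau\log m+h^8m^{-15}\log m+m^{-90}\big)\le Cm^{-87}\log m.\qquad∎$$

**Lemma 7** (Large downside). *The evidence satisfies $P_Y\ge ch^7$. If a bulk input $x$ is at angle at least $\gamma=\eta/m$ along the circle from every bulk training input, then $\mathrm{down}(x)\ge cm^{-86.5}$.*

*Proof.* Single out the first neuron of the last hidden layer, and condition on all other hidden weights. With probability at least $1/2$, the following hold:

- Every other hidden neuron keeps one state on $\Omega$.
- The matrix $J_{L-2}^TJ_{L-2}$ has its eigenvalues in $[1/4,2]$.
- So does $\tilde J^T\tilde J$, where $\tilde J$ is $J_{L-1}$ without its first row.

Indeed, these conditions involve only the other weights, and they hold on $G\cap\{K=0\}$. Under them, on $\Omega$:

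$$f(x)=b\cdot x+\frac{a_1}{\sqrt m}\,\mathrm{relu}(v\cdot x).$$

Here $b\sim\mathcal N(0,\tilde J^T\tilde J)$, $v\sim\mathcal N(0,2J_{L-2}^TJ_{L-2})$ and $a_1$ are independent. Their joint density is at least $c$ on any fixed bounded set.

Take $b\in B(\tau,2h)$ and $a_1\in[-2,-1]$. If $\|v+e_1\|\le1/2$, the neuron is off throughout $\Omega$. Lemma 4 then gives $P_Y\ge ch^7$.

For the second claim, rotate the sites so that $x=(1,h,0,0)$. Take $v$ instead from the following set, which has volume $h\gamma^3/50$:

$$v_2\in[1,2],\qquad|v_3|\le\frac\gamma{10},\qquad|v_4|\le1,\qquad v_1+hv_2\in\Big[\frac{h\gamma^2}{20},\frac{h\gamma^2}{10}\Big].$$

Consider a bulk training input $x_i$ at angle $\psi$, where $\gamma\le|\psi|\le\pi$. Since $1-\cos\psi\ge\psi^2/5$:

$$v\cdot x_i\le h\Big(\frac{\gamma^2}{10}-\frac{\psi^2}5+\frac{\gamma|\psi|}{10}\Big)\le0.$$

At the positive end of a pin, $v\cdot x_i\le h(\gamma^2/10-1/2+\gamma/20)<0$. So by Lemma 4 the network lies in $V$, and:

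$$f(x)\le\tau-\frac{h\gamma^2}{20\sqrt m}\le-\frac{h\gamma^2}{40\sqrt m}.$$

Therefore $\mathrm{down}(x)\ge c\cdot h^7\cdot h\gamma^3\cdot h\gamma^2/\sqrt m\ge cm^{-86.5}$. ∎

> **Theorem 2** (Exponential width is necessary). *For all $L\ge2$ and $\eta\in(0,1)$ there exist $n_0(\eta)$ and $m_0(\eta,L)$ with the following property. If $m\ge m_0$ and $n_0\le n\le m$, then with probability at least $1-\eta$ over $n$ iid examples from $\mathcal D_m$:*
> $$P_Y\ge m^{-64},\qquad\varepsilon_{\rm Gibbs}\le\eta,\qquad\varepsilon_{\rm BPM}\ge1-\eta.$$

*Proof.* Divide the circle into $\lceil4/\eta\rceil$ equal arcs. Choose $n_0$ so that, with probability at least $1-\eta$, the sample meets every arc and every atom. Fix such a sample.

Lemma 7 gives $P_Y\ge cm^{-63}\ge m^{-64}$. By Lemmas 6 and 7, $\bar f(x)<0$ on all but a fraction $n\gamma/\pi\le\eta/\pi$ of the bulk. Hence $\varepsilon_{\rm BPM}\ge1-\eta$.

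By (3) and Lemmas 5 and 7, $Q[E\text{ or }K\ge1]\le Cm^{-15/2}\le\eta/2$. Any other network in $V$ is linear on $\Omega$ and correct on every atom. Its errors form an arc free of training inputs, which covers at most a fraction $\eta/2$ of the circle. Hence $\varepsilon_{\rm Gibbs}\le\eta$. ∎

The theorem has three consequences.

First, the failure occurs at a width $m\ge P_Y^{-1/64}$, even with $n$ held constant. Together with Theorem 1, this places the worst-case width requirement at $\exp(\Theta(\log(1/P_Y)))$, up to a power of $\log n$.

Second, the evidence bound in (1) cannot be rescued by a different proof. For $n=m$ its right-hand side is $O(\log n/n)$, while the BPM error is at least $1-\eta$.

Third, the majority vote has error at most $2\eta$. So the Bayes point disagrees with the vote it is meant to approximate on at least a fraction $1-3\eta$ of inputs.

## 6 One Counterexample for All Widths

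The distribution $\mathcal D_m$ was tailored to the width. This section removes that dependence by placing guards at every scale.

Fix $\eta\in(0,1)$, and set $\lambda=2^{-20}$ and $A=10^4$. Let $s=\sum_{i\ge1}\omega_i\lambda^i$, for independent fair bits $\omega_i$. Let $\Phi$ be the distribution function of $s$, and define the convex function $\Psi(s)=\int_0^s\Phi$.

Fixing the first $k$ bits defines a **cell** of level $k$, which has probability $2^{-k}$. In the $s$ coordinate, a cell has length at most $2\lambda^{k+1}$ and is at distance at least $\lambda^k/2$ from the other cells of its level.

Every negative example has an independent depth $U^A$, with $U$ uniform on $(0,1)$. The distribution $\mathcal D_\star$ consists of:

- **Bulk**, of mass $1-\eta/2$: the positive input with site $(s,\Psi(s))$.
- **Pins**, of mass $\eta/4$: choose the site $p_j=(1/j,\ 5+1/j^2)$ with probability $2^{-j}$, for $j\ge1$, and choose the label by a fair coin.
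- **Guards**, of mass $\eta/4$: for each cell of each level $k\ge1$, fix a non-degenerate triangle of diameter at most $\lambda^k$ containing that cell's sites. Each vertex is the site of a negative example, with probability proportional to $2^{-k}k^{-2}$.

All sites have norm at most $7$, and all inputs have norm at most $8$. The label is positive exactly when $z\ge0$.

Now fix any $L\ge2$ and $m\ge3$. In this section constants depend on $L$, $m$ and $\eta$, and $n$ is sufficiently large.

Assigning an on/off state to every hidden neuron turns each pre-activation, and the output, into a linear function of the input. List the gradients of all these functions, over all assignments, as $b^1,\dots,b^R$. Each is a polynomial in the weights, of degree at most one in each weight. Induction over layers gives:

$(\ast)$ *Suppose that on a line segment each $b^i\cdot x$ either never vanishes or vanishes identically. Then $f$ is linear and has constant sign on that segment.*

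Set:

$$\tau=(n\log n)^{-A},\qquad\tau'=\Big(\frac{\log n}{n}\Big)^{A},\qquad k_1=\lfloor0.99\log_2n\rfloor,\qquad k_2=\lceil1.01\log_2n\rceil.$$

Call a sample **regular** if:

1. every negative input has depth at least $\tau$;
2. each of $p_1,\dots,p_{2R+1}$ carries a positive input, and a negative input of depth at most $\tau'$;
3. each guard site of level $k_1$ carries a negative input of depth at most $n^{-50}$.

The first condition fails with probability at most $1/\log n$, and the second with probability at most $Cn^{-c}$. For the third, each of at most $3n$ sites is suitably hit by a given draw with probability at least $cn^{-0.995}/\log^2n$. So the sample is regular with probability tending to one. Fix a regular sample for the next two subsections.

### 6.1 Building Downward Folds

**Lemma 8** (Large downside). *The evidence satisfies $P_Y\ge c\tau^3$. If the level-$k_2$ cell of a bulk input $x$ contains no bulk training input, then $\mathrm{down}(x)\ge c\tau^3n^{-43.43}$.*

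*Proof.* Put $\alpha^T=a^TW_{L-1}\cdots W_2$, with $\alpha=a$ when $L=2$. Let $\xi_1,\dots,\xi_m$ be the rows of $W_1$. Condition on all weights except $\xi_1$ and $\xi_2$, and restrict to the event that:

- all entries of $W_2,\dots,W_{L-1}$ are positive;
- $\alpha_1,\alpha_3\in(-2,-1)$ and $\alpha_2\in(1,2)$;
- $\|\xi_3-100e_1\|<1$, and $\|\xi_j+e_1\|<1/10$ for $j\ge4$.

This event is open. It is also non-empty, as matrices near the identity show. So its probability is a positive constant. On it, $f(x)=\sum_j\alpha_j\,\mathrm{relu}(\xi_j\cdot x)$.

Write $v=\xi_1$ and $b=\alpha_2\xi_2+\alpha_3\xi_3$. Whenever $\|b\|\le3$, neurons 2 and 3 are on at all data points, while neurons $j\ge4$ are off. On the data, therefore:

$$f(x)=b\cdot x+\alpha_1\,\mathrm{relu}(v\cdot x).$$

The conditional density of $(b,v)$ is at least $c$ on any fixed bounded set. Take $b\in B(\tau,7)$. With $\|v+e_1\|<1/10$, Lemma 4 gives $P_Y\ge c\tau^3$.

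For the second claim write $k=k_2$, and let $x$ have parameter $s_*$. Across its cell, $\Phi$ rises from some $\theta$ to $\theta+2^{-k}$. Define $v$ by:

$$v\cdot(1,s,t,z)=r\big[d+\kappa(s-s_*)-(t-\Psi(s_*))\big]+v_4z,$$

$$r\in[1,2],\qquad|v_4|\le1,\qquad2^k(\kappa-\theta)\in[\tfrac13,\tfrac23],\qquad\frac{d}{2^{-k}\lambda^k}\in[\tfrac1{16},\tfrac18].$$

This parameterisation has Jacobian $r^2$, so these vectors fill a bounded set of volume at least $c\,4^{-k}\lambda^k$.

The bracket is negative at every pin site. On the bulk it equals $d-\int_{s_*}^s(\Phi-\kappa)$. For $s$ in any other cell, on either side:

$$\int_{s_*}^s(\Phi-\kappa)\ \ge\ \frac{2^{-k}}3\cdot\frac{\lambda^k}2-2^{-k}\cdot2\lambda^{k+1}\ \ge\ \frac{2^{-k}\lambda^k}8\ \ge\ d.$$

So by Lemma 4 the network lies in $V$, and $f(x)\le\tau-d\le-d/2$. Hence:

$$\mathrm{down}(x)\ge c\,\tau^3\,8^{-k}\lambda^{2k}=c\,\tau^3\,2^{-43k}\ge c\,\tau^3n^{-43.43}.\qquad∎$$

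### 6.2 Ruling Out Upward Folds

A narrow network may have nearly dead layers and many coincident kinks, so the concentration argument of Section 5 is unavailable. Rotational symmetry takes its place, with the help of an elementary moment bound.

**Lemma 9** (Negative moments). *Let $p$ be a non-zero polynomial in independent non-degenerate Gaussians, of degree at most three in each variable. Then $\mathbb E|p|^{-3/10}<\infty$.*

*Proof.* Factor $p=p_0\prod_{j\le D}(g-\zeta_j)$ in its last variable $g$. Here $D\le3$, the roots are complex, and $p_0$ is a non-zero polynomial of the same kind in the other variables. By Hölder's inequality:

$$\mathbb E_g\prod_{j\le D}|g-\zeta_j|^{-3/10}\le\sup_{t\in\mathbb R}\mathbb E|g-t|^{-3D/10}<\infty.$$

The claim follows by induction on the number of variables. ∎

**Lemma 10** (Small upside). *Every bulk input satisfies $\mathrm{up}(x)\le C\tau^3(\log n)^{6A}n^{-44.55}$.*

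*Proof.* Put $\rho=\lambda^{k_1}$, so that $n^{-19.8}\le\rho\le Cn^{-19.8}$. Let $\Lambda=\|a\|\prod_\ell\|W_\ell\|$, which is a Lipschitz constant for $f$.

*Step 1: some gradient is nearly vertical.* A network in $V$ changes sign on each of $2R+1$ pin segments of length at most $\tau'$. By $(\ast)$, each segment contains a zero of $b^i\cdot x$ for some $b^i\ne0$. One index $i$ serves three segments.

No three pin sites are collinear, so $\|(b^i_1,b^i_2,b^i_3)\|\le C\tau'|b^i_4|$. Thus $\nu=b^i/\|b^i\|$ is within $C\tau'$ of $\pm e_4$. Call this last event $\mathrm{Flat}_i$.

*Step 2: a large output needs two nearby planes.* Work on $V\cap\mathrm{Flat}_i$. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Each $b^j$ that is not a multiple of $\nu$ defines a plane $(b^j)^\perp\cap\nu^\perp$, called its **trace**. Let $\mathrm{Crowded}_i$ be the event that two distinct traces come within $2\rho$ of $\Pi x$.

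Let $q_1,q_2,q_3$ be the points with $z=0$ at the guard sites of the level-$k_1$ cell of $x$. They span $e_4^\perp$, and $x$ lies in their convex hull. The projection moves $x$ and each $q_l$ by at most $C\tau'\le n^{-50}$. By regularity:

$$f(\Pi q_l)\le2\Lambda n^{-50},\qquad f(x)\le\Lambda(\rho+n^{-50})\le2\Lambda\rho.$$

Suppose $\mathrm{Crowded}_i$ fails. Then at most one trace meets the closed ball of radius $2\rho$ about $\Pi x$. Write it as $\{H=0\}$, for a linear form $H$ on $\nu^\perp$.

Take any $x'$ in the triangle with vertices $\Pi q_l$ such that $H(x')\ne0$. Some vertex $q$ has $H(q)/H(x')\ge1$. If no trace meets the ball, take any $x'$ and any vertex. The segment from $x'$ to $2q-x'$ stays in the ball and meets no trace. Its midpoint is $q$, so $(\ast)$ gives $f(x')_+\le2f(q)_+$.

The triangle spans $\nu^\perp$, so these $x'$ are dense in it. By continuity $f(\Pi x)\le4\Lambda n^{-50}$, and so $f(x)\le5\Lambda n^{-50}$. In summary:

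$$f(x)_+\mathbb 1_V\le\sum_{i=1}^R\Lambda\,\mathbb 1_{\mathrm{Flat}_i}\big(5n^{-50}+2\rho\,\mathbb 1_{\mathrm{Crowded}_i}\big).\tag{4}$$

*Step 3: average over rotations.* Replace $W_1$ by $W_1O$, where $O$ is an independent uniform orthogonal matrix. This preserves the prior and $\Lambda$, and sends each $b^j$ to $O^Tb^j$.

Hold the original weights fixed. The vector $\nu$ is now uniform on the sphere in $\mathbb R^4$, so $\mathrm{Flat}_i$ has probability at most $C\tau'^3$. Given $\nu$, the traces are a uniformly rotated copy of a fixed family of planes in the three-dimensional space $\nu^\perp$.

On $\mathrm{Flat}_i$ one has $\|\Pi x\|\ge1/2$. So a plane comes within $2\rho$ of $\Pi x$ only if the direction of $\Pi x$ lies in a spherical band of half-width $4\rho$ about it. For two planes at angle $\vartheta\in(0,\pi/2]$, the two bands intersect in a set of measure at most:

$$C\min\Big(\rho,\frac{\rho^2}{\sin\vartheta}\Big)\le C\rho^{5/4}(\sin\vartheta)^{-1/4}.$$

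The vectors $b^j$ and $b^l$ have distinct traces exactly when $b^i,b^j,b^l$ are linearly independent. In that case, for any $3\times3$ minor $p$ of these three vectors:

$$\sin\vartheta=\frac{\|b^i\wedge b^j\wedge b^l\|}{\|b^i\|\,\|\Pi b^j\|\,\|\Pi b^l\|}\ge\frac{|p|}{\|b^i\|\,\|b^j\|\,\|b^l\|}.$$

The angle does not depend on $O$, so it may be computed from the original weights. Ignore triples whose minors all vanish identically. For each other triple, fix a minor that is a non-zero polynomial. It has degree at most three in each weight.

Both $\Lambda$ and the norms $\|b^j\|$ have moments of all orders. Lemma 9 and Hölder's inequality therefore give $\mathbb E[\Lambda(\sin\vartheta)^{-1/4}]\le C$. Taking expectations in (4), and summing over the finitely many triples:

$$\mathrm{up}(x)\le C\tau'^3\big(n^{-50}+\rho^{9/4}\big)\le C\tau^3(\log n)^{6A}n^{-44.55}.\qquad∎$$

> **Theorem 3** (Inconsistency at every finite width). *For each $\eta\in(0,1)$, the distribution $\mathcal D_\star$ has the following property. For every depth $L\ge2$ and every width $m\ge3$, there is a constant $C$ such that, with probability tending to one as $n\to\infty$:*
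> $$\log(1/P_Y)\le C\log n,\qquad\varepsilon_{\rm Gibbs},\,\varepsilon_{\rm Bayes}\le\frac{C\log n}n,\qquad\varepsilon_{\rm BPM}\ge1-\eta.$$

*Proof.* On a regular sample, Lemma 8 gives the first claim. Lemma 2 with $\delta=1/n$ then gives the second. Since $44.55>43.43$, Lemmas 8 and 10 show that $\bar f<0$ throughout every level-$k_2$ cell without a bulk training input. The other cells hold at most a fraction $n2^{-k_2}\le n^{-0.01}$ of the bulk. This gives the third claim. ∎

A fixed architecture has finite VC dimension (Bartlett et al., 2019). So in this setting, with probability tending to one, *every* network in the version space has error $O(\log n/n)$ (Blumer et al., 1989). The posterior mean is an average of these networks, and its error is at least $1-\eta$.

## 7 Discussion and Future Work

The results suggest three guidelines for work on Bayes points at finite width.

### Suggestion #1: Average the Votes

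The majority vote keeps its factor-two guarantee at every width, while averaging raw outputs need not. Small ensembles can hide the difference. The average of $k$ independent posterior draws has expected error at most $k\,\varepsilon_{\rm Gibbs}$, because it errs only where some member does. In Theorem 3 it is therefore accurate for $k\ll n/\log n$. Yet by the law of large numbers, its limit inferior error as $k\to\infty$ is at least $1-\eta$.

### Suggestion #2: Compare the Width to the Evidence

A network is often called wide when $m\gg n$. Theorem 2 shows that no condition of this kind secures (1), since $n$ may stay fixed while $m$ grows. The relevant comparison is between $\log m$ and $\log(1/P_Y)$. The exponents $1/64$ and $9$ were not optimised, and the exact exponent is open.

### Suggestion #3: Study the Margin Separately

Both examples use the zero–one likelihood and classes that nearly touch. The margin of $\mathcal D_m$ is polynomially small in $m$, and $\mathcal D_\star$ has no margin. It is open how much width is needed under a fixed margin, a logistic likelihood or a smooth nonlinearity.

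The theorems also concern the posterior mean. They do not contradict the experiments of Bernstein et al. (2021), in which a network trained to large margin tracked a majority vote. They do show that a distribution-free explanation of those experiments cannot rest on the posterior mean approximating the vote.

## 8 Conclusion

This paper has traced the Bayes point guarantee from infinite width down to finite width. The guarantee holds when the width is exponential in $\log(1/P_Y)$, and in the worst case exponential width is needed. Below that width, rare networks can determine the sign of the posterior mean at almost every input. On one halfspace problem, no amount of data corrects this.
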